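# Multiplier Rules with Differentiable and Lipschitz Equality Constraints on Sets without Hypertangents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs in a Banach space with finitely many inequality constraints, $m$ equality constraints and an abstract constraint set. Each function is Lipschitz near the solution or Hadamard differentiable at it, and the equality constraints are continuous near it. We prove a Fritz John rule, in terms of derivatives and Michel–Penot subdifferentials, when the blow-ups of the set are locally acyclic in degrees below $m$ along a convex set of tangent directions. The number of degrees cannot be lowered. The result contains Ye's rule, which requires a hypertangent and differentiable equality constraints, and Ioffe's Michel–Penot rule for convex sets. In $\mathbb R^n$ we deduce the rule with the Clarke normal cone for every closed semismooth\* set for which this cone contains no plane. Finally, the rule with the Clarke normal cone holds for all closed subsets of $\mathbb R^n$ exactly when $m\le1$ or $n\le m+1$, and for all closed semialgebraic subsets exactly when $m\le1$ or $n\le m+2$.

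**AMS subject classifications.** 49J52, 49K27, 90C30, 90C46

**Key words.** Fritz John conditions, Michel–Penot subdifferential, Clarke normal cone, local connectedness, semismooth\* sets.

## 1. Introduction

There are two standard ways to remove continuous differentiability from the multiplier rule. One keeps a derivative at the solution and asks that the equality constraints be continuous nearby. This was done by Halkin [8] and, with a convex abstract constraint, by Di [5]. The other assumes Lipschitz continuity. Clarke's rule [4] then allows any closed constraint set, but the generalized gradient of a differentiable function need not be a singleton. Ioffe [9] obtained the rule with the Michel–Penot subdifferential, which does not have this defect, for convex constraint sets.

Ye [18, Theorem 1.1] combined the two kinds of data in one Fritz John rule and allowed a nonconvex set. Her theorem has two restrictions: all equality constraints must be differentiable, and the set must admit a hypertangent. Her later paper [19] develops constraint qualifications for mixed data.

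The set constraint is a real obstacle. Bressan [3] found two closed sets in $\mathbb R^4$ that meet in a single point although a Clarke tangent cone to one and a Boltyanskii cone to the other are strongly transversal. Sussmann [17] drew the consequences for the maximum principle. The usual remedy is to show that the Clarke tangent cone is an approximating cone, so that it can be mapped continuously into the set with small error. Motta, Palladino and Rampazzo [13] recently did this for *quasi prox-regular* subsets of $\mathbb R^n$, which are locally prox-regular or locally contain the translated Clarke tangent cone.

In this paper we remove the first restriction of [18] and replace the second by a condition that depends on the number of equality constraints. The condition can hold when the Clarke tangent cone is not an approximating cone. We study the problem

$$
\begin{array}{lll}
(\mathrm P)&\min & f(x)\\
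&\text{s.t.}& g_i(x)\le0\ \ (i=1,\dots,I),\qquad h_j(x)=0\ \ (j=1,\dots,J),\\
&&\phi_k(x)\le0\ \ (k=1,\dots,K),\qquad \psi_l(x)=0\ \ (l=1,\dots,L),\\
&&x\in\Omega,
\end{array}
$$

where the functions are real valued on a Banach space $X$ and $\Omega\subseteq X$. Any of $I,J,K,L$ may be zero. Throughout,

$$m:=J+L.$$

Let $\bar x$ be a local solution, and let $I(\bar x)$ and $K(\bar x)$ index the active inequalities. Our standing assumption is the following.

**(A)** The functions $g_i$ $(i\in I(\bar x))$ and $h_j$ are Hadamard differentiable at $\bar x$, and the $h_j$ are continuous near $\bar x$. The functions $\phi_k$ $(k\in K(\bar x))$ and $\psi_l$ are Lipschitz near $\bar x$. The objective $f$ is Hadamard differentiable at $\bar x$ or Lipschitz near $\bar x$. The inactive constraints are continuous at $\bar x$.

For a cone $\mathcal N\subseteq X^*$, we say that *the Fritz John condition holds with $\mathcal N$* if there are scalars $\lambda\ge0$, $\alpha_i\ge0$, $\beta_j$, $\gamma_k\ge0$, $\eta_l$, not all zero, such that

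$$
\begin{aligned}
0\in{}&\lambda\partial^\diamond f(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\nabla g_i(\bar x)+\sum_{j=1}^J\beta_j\nabla h_j(\bar x)\\
&+\sum_{k\in K(\bar x)}\gamma_k\partial^\diamond\phi_k(\bar x)+\sum_{l=1}^L\eta_l\partial^\diamond\psi_l(\bar x)+\mathcal N.
\end{aligned}\tag{1}
$$

Here $\partial^\diamond$ is the Michel–Penot subdifferential. We write $T(\bar x,\Omega)$ and $N(\bar x,\Omega)$ for the Clarke tangent and normal cones, and $C^\circ=\{\xi\in X^*:\langle\xi,v\rangle\le0\ \forall v\in C\}$.

Our substitute for a hypertangent is an *$m$-tangent* (Definition 2.2). Roughly, this is a tangent direction near which small cycles of dimension less than $m$ in $(\Omega-\bar x)/t$ bound small chains.

**THEOREM 1.1.** [Fritz John Conditions for Arbitrary $I,J,K,L$] *Let $\bar x$ be a local solution of* (P) *and assume* (A)*. Let $C$ be a nonempty convex set of $m$-tangents to $\Omega$ at $\bar x$, all with respect to the same sequence of scales and the same coefficient ring. Then the Fritz John condition holds with $C^\circ$. In particular, if $\Omega$ is closed and $C$ is dense in $T(\bar x,\Omega)$, it holds with $N(\bar x,\Omega)$.*

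*Remark 1.* Hypertangents are $m$-tangents for every $m$. So are the vectors of $\Omega-\bar x$ when $\Omega$ is convex. Thus Theorem 1.1 contains both [18, Theorem 1.1] and the Michel–Penot rule of [9]. It also covers quasi prox-regular sets (see §4).

A closed subset of $\mathbb R^n$ has a hypertangent exactly when its Clarke normal cone contains no line. For semismooth\* sets (Definition 2.3), "line" can be replaced by "plane". This class includes all closed semialgebraic sets and all finite unions of closed convex sets.

**THEOREM 1.2.** [Fritz John Conditions for Semismooth\* Sets] *Let $X=\mathbb R^n$, let $\bar x$ be a local solution of* (P) *and assume* (A)*. Suppose that $\Omega$ is closed and semismooth\* at $\bar x$, and that $N(\bar x,\Omega)$ contains no two-dimensional subspace. Then the Fritz John condition holds with $N(\bar x,\Omega)$, for every value of $m$.*

For a closed set $\Omega$ and $\bar x\in\Omega$, call $(\Omega,\bar x)$ *$m$-admissible* if the Fritz John condition holds with $N(\bar x,\Omega)$ for every problem (P) on $\Omega$ that has $m$ equality constraints, has $\bar x$ as a local solution and satisfies (A).

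**THEOREM 1.3.** [Exact Range of the Rule] *Let $n\ge1$ and $m\ge0$.*

(i) *All pairs $(\Omega,\bar x)$ with $\Omega\subseteq\mathbb R^n$ closed are $m$-admissible if and only if $m\le1$ or $n\le m+1$.*

(ii) *All pairs with $\Omega\subseteq\mathbb R^n$ closed and semialgebraic are $m$-admissible if and only if $m\le1$ or $n\le m+2$.*

(iii) *If $1\le k<m$, there is a closed semialgebraic set $\Omega\ni0$ in some Euclidean space that is acyclic in every degree other than $k$ in every direction of $T(0,\Omega)$, and for which $(\Omega,0)$ is not $m$-admissible.*

*Remark 2.* By (iii), $m$-tangents cannot be replaced by $(m-1)$-tangents in Theorem 1.1 for any $m\ge2$, even when $C=T(\bar x,\Omega)$. The examples behind (i) and (ii) show that in Theorem 1.2 the semismooth\* property cannot be dropped and a plane cannot be allowed. Sharpness is meant in this sense. We do not claim that the hypotheses are necessary for an individual set.

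Section 2 collects definitions and known facts. Theorem 1.1 is proved in §3. In §4 we give criteria for $m$-tangency and the resulting Karush–Kuhn–Tucker (KKT) condition. Theorem 1.2 is proved in §5, and §6 contains the counterexamples and the proof of Theorem 1.3.

## 2. Preliminaries

We write $B(x,r)$ for an open ball, $B=B(0,1)$, and $d(x,S)$ for the distance from $x$ to $S$. Euclidean norms are denoted by $|\cdot|$. Our references are [4, 16] for nonsmooth analysis and [14] for homology.

A function $\varphi$ is *Hadamard differentiable* at $\bar x$, with derivative $\nabla\varphi(\bar x)\in X^*$, if for every $v\in X$
$$t^{-1}[\varphi(\bar x+tv')-\varphi(\bar x)]\to\langle\nabla\varphi(\bar x),v\rangle\quad\text{as }t\downarrow0,\ v'\to v.$$
Fréchet differentiability implies this property. The Michel–Penot derivative and subdifferential [12] are
$$\varphi^\square(\bar x;v)=\sup_{w\in X}\limsup_{t\downarrow0}\frac{\varphi(\bar x+t(v+w))-\varphi(\bar x+tw)}t,$$
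$$\partial^\diamond\varphi(\bar x)=\{\xi\in X^*:\langle\xi,v\rangle\le\varphi^\square(\bar x;v)\ \forall v\in X\}.$$

Suppose that $\varphi$ is Lipschitz near $\bar x$ or Hadamard differentiable at $\bar x$. Then $\partial^\diamond\varphi(\bar x)$ is nonempty, convex and weak\* compact, its support function is $\varphi^\square(\bar x;\cdot)$, and $\partial^\diamond(-\varphi)(\bar x)=-\partial^\diamond\varphi(\bar x)$. In the differentiable case it equals $\{\nabla\varphi(\bar x)\}$.

**PROPOSITION 2.1.** *Let $\varphi$ be of either type, and let $\Sigma\subset X$ be compact. Suppose that $\langle\xi,v\rangle<0$ for all $\xi\in\partial^\diamond\varphi(\bar x)$ and $v\in\Sigma$. Then there is $\varepsilon>0$ such that $\varphi(\bar x+tw)<\varphi(\bar x)$ for $0<t<\varepsilon$ and $w\in\Sigma+\varepsilon B$.*

*Proof.* Otherwise there are $t_\nu\downarrow0$ and $w_\nu\to v\in\Sigma$ with $\varphi(\bar x+t_\nu w_\nu)\ge\varphi(\bar x)$. For both types of function, $\varphi(\bar x+t_\nu w_\nu)-\varphi(\bar x+t_\nu v)=o(t_\nu)$. Hence $\varphi^\square(\bar x;v)\ge0$. But this number is the maximum of $\langle\xi,v\rangle$ over $\partial^\diamond\varphi(\bar x)$, which is negative. □

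Let $\Omega$ be closed. Recall that $v\in T(\bar x,\Omega)$ if and only if $d(x+tv,\Omega)/t\to0$ as $t\downarrow0$ and $x\to\bar x$ in $\Omega$. This cone is closed and convex, and $N(\bar x,\Omega)=T(\bar x,\Omega)^\circ$. A vector $v$ is a *hypertangent* if, for some $\varepsilon>0$,
$$x+tw\in\Omega\quad\text{for all }x\in\Omega\cap B(\bar x,\varepsilon),\ w\in B(v,\varepsilon),\ t\in(0,\varepsilon).$$
If a hypertangent exists, or if $X=\mathbb R^n$, the set of hypertangents is $\operatorname{int}T(\bar x,\Omega)$ [4, §§2.4–2.5].

Now let $\Omega$ be any set containing $\bar x$. Fix a sequence of scales $t_\nu\downarrow0$ and a nonzero commutative ring with unit, such as $\mathbb Z$, $\mathbb Z_2$ or $\mathbb Q$. Let $\tilde H_k$ denote reduced singular homology with these coefficients, and put
$$\Omega_\nu=(\Omega-\bar x)/t_\nu.$$

**DEFINITION 2.2.** [$q$-Tangent] *The set $\Omega$ is acyclic in degree $k$ in the direction $v$ at $\bar x$ if for every $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ such that, for all large $\nu$, the inclusion*
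$$\Omega_\nu\cap B(v,\delta)\hookrightarrow\Omega_\nu\cap B(v,\varepsilon)\tag{2}$$
*induces the zero map on $\tilde H_k$. For an integer $q\ge0$, the vector $v$ is a $q$-tangent to $\Omega$ at $\bar x$ if $d(v,\Omega_\nu)\to0$ and $\Omega$ is acyclic in the direction $v$ in each degree $k$ with $0\le k<q$.*

Every Clarke tangent is a $0$-tangent for every sequence of scales. If (2) factors through a contractible space, it induces the zero map in every degree.

For closed $\Omega\subseteq\mathbb R^n$, a *Fréchet normal* at $x\in\Omega$ is a vector $\xi$ with $\langle\xi,x'-x\rangle\le o(|x'-x|)$ for $x'\in\Omega$. Examples are the *proximal normals*, that is, the nonnegative multiples of vectors $y-x$ such that $x$ is a nearest point of $\Omega$ to $y$. Limits of Fréchet normals at points tending to $\bar x$ belong to $N(\bar x,\Omega)$. Moreover, $N(\bar x,\Omega)$ is the closed convex hull of the corresponding limits of proximal normals [16, Chapter 6].

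**DEFINITION 2.3.** [Gfrerer and Outrata [6]] *A closed set $\Omega\subseteq\mathbb R^n$ is semismooth\* at $\bar x$ if $\langle\xi,u\rangle=0$ whenever $t_\nu\downarrow0$, $u_\nu\to u$, $\xi_\nu\to\xi$ and $\xi_\nu$ is a Fréchet normal to $\Omega$ at $\bar x+t_\nu u_\nu$.*

Finite unions of closed convex sets have this property [6]. The next fact is also known (cf. [10]), and we include its short proof.

**PROPOSITION 2.4.** *A closed semialgebraic set is semismooth\* at each of its points.*

*Proof.* Suppose this fails at $\bar x=0$. For some $c>0$, consider the pairs $(x,\xi)$ with $x\in\Omega\setminus\{0\}$, $\xi$ a unit Fréchet normal at $x$, and $|\langle\xi,x\rangle|\ge c|x|$. They form a semialgebraic set with a closure point $(0,\xi_0)$. The curve selection lemma gives an analytic arc $(x(r),\xi(r))$ that starts at this point and lies in the set for $r>0$. Both $x'(r)$ and $-x'(r)$ are tangent to the arc $x(\cdot)$ in $\Omega$, so $\langle\xi(r),x'(r)\rangle=0$. This is impossible, because $x(r)/|x(r)|$ and $x'(r)/|x'(r)|$ have the same limit as $r\downarrow0$. □

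## 3. Proof of Theorem 1.1

Let $F_0=f-f(\bar x)$, let $F_1,\dots,F_p$ list the active inequality constraints, and let
$$H=(H_1,\dots,H_m)=(h_1,\dots,h_J,\psi_1,\dots,\psi_L).$$
Put $Q=[-1,1]^m$. When $m=0$, $Q$ is a point and the equation $H=0$ is always satisfied.

We first record what the failure of (1) implies. No assumption on $\Omega$ is needed here.

**LEMMA 3.1.** *Let $\bar x$ be a local solution and assume* (A)*. Let $C\subseteq X$ be nonempty and convex, and suppose that the Fritz John condition fails with $C^\circ$. Then there are a map $\Phi:Q\to C$, affine in each variable, and $\varepsilon>0$ with the following properties. For $0<t<\varepsilon$, the map $w\mapsto H(\bar x+tw)$ is continuous on $U=\Phi(Q)+\varepsilon B$, and*

(a) *$sH_j(\bar x+tw)>0$ whenever $u\in Q$, $u_j=s\in\{-1,1\}$ and $w\in B(\Phi(u),\varepsilon)$;*

(b) *no $w\in U$ satisfies both $\bar x+tw\in\Omega$ and $H(\bar x+tw)=0$.*

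*Proof.* For each vertex $e\in\{-1,1\}^m$, let $D_e$ be the convex hull of the union of the sets
$$\partial^\diamond F_i(\bar x)\quad(0\le i\le p),\qquad -e_j\partial^\diamond H_j(\bar x)\quad(1\le j\le m).$$
It is weak\* compact. Each of its elements is a convex combination with one term from each listed set. The failure of (1) therefore gives $0\notin D_e+C^\circ$.

By weak\* separation there is $v\in X$ with $\langle\xi,v\rangle\le-1$ on $D_e$ and $\langle\xi,v\rangle\le0$ on $C^\circ$. By the bipolar theorem, $v$ lies in the norm closure of $\bigcup_{r>0}rC$. Since $D_e$ is bounded, we obtain $v_e\in C$ with $\langle\xi,v_e\rangle<0$ for all $\xi\in D_e$. Define
$$\Phi(u)=\sum_{e\in\{-1,1\}^m}\Big(\prod_{j=1}^m\frac{1+e_ju_j}2\Big)v_e.$$
This is a convex combination of the $v_e$. On the facet $\{u_j=s\}$ it involves only vertices with $e_j=s$.

Apply Proposition 2.1 to each $F_i$ on $\Phi(Q)$, and to each $-sH_j$ on the image of the facet $\{u_j=s\}$. For small $\varepsilon$ this gives (a), together with $F_i(\bar x+tw)<0$ for all $i$, $w\in U$ and $0<t<\varepsilon$.

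Decrease $\varepsilon$ so that all these points $\bar x+tw$ lie in a neighborhood on which $\bar x$ is optimal, $H$ is continuous and the inactive constraints are negative. A point violating (b) would then be feasible and have a smaller objective value than $\bar x$. □

*Proof of Theorem 1.1.* Suppose the conclusion is false, and take $\Phi,\varepsilon,U$ from Lemma 3.1. If $m=0$, property (b) says that $U\cap\Omega_\nu=\emptyset$ for large $\nu$. This is impossible, since $\Phi(Q)$ is a $0$-tangent. So let $m\ge1$.

We construct a chain in $\Omega_\nu$ close to $\Phi$, one dimension at a time. This is the classical realization technique for locally connected spaces [11].

*Step 1: uniform acyclicity.* For every $\rho>0$ there is $\delta(\rho)\in(0,\rho]$ such that, for all large $\nu$, all $v\in\Phi(Q)$ and all $0\le k<m$, the map
$$\tilde H_k(\Omega_\nu\cap B(v,\delta(\rho)))\to\tilde H_k(\Omega_\nu\cap B(v,\rho))\quad\text{is zero.}\tag{3}$$

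To see this, choose for each $a\in\Phi(Q)$ a radius $\delta_a\le\rho/2$ as in Definition 2.2, for the outer radius $\rho/2$ and all degrees below $m$. Cover $\Phi(Q)$ by finitely many balls $B(a,\delta_a/2)$, and let $\delta(\rho)$ be the least of their radii. If $v\in B(a,\delta_a/2)$, then
$$B(v,\delta(\rho))\subseteq B(a,\delta_a)\subseteq B(a,\rho/2)\subseteq B(v,\rho),$$
which proves (3).

*Step 2: a chain map.* Put $\varepsilon_m=\varepsilon$ and $\varepsilon_{k-1}=\delta(\varepsilon_k)/2$ for $k=m,\dots,1$. Triangulate $Q$ so that $\operatorname{diam}\Phi(\sigma)<\varepsilon_0$ for every simplex $\sigma$. Order the vertices, so that simplices can be regarded as singular simplices. Let $b_\sigma$ be the image under $\Phi$ of the barycenter of $\sigma$.

Fix $\nu$ so large that $t_\nu<\varepsilon$, that (3) holds for $\rho=\varepsilon_1,\dots,\varepsilon_m$, and that $d(\Phi(a),\Omega_\nu)<\varepsilon_0$ for every vertex $a$ of the triangulation. We define an augmentation-preserving chain map $c$ from the simplicial chains of $Q$ to the singular chains of $\Omega_\nu$, such that
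$$c(\sigma)\text{ is supported in }\Omega_\nu\cap B(b_\sigma,\varepsilon_k)\quad\text{when }\dim\sigma=k.\tag{4}$$

For a vertex, choose any point satisfying (4). Let $\dim\sigma=k\ge1$, and suppose $c$ is defined in lower dimensions. Then $c(\partial\sigma)$ is a reduced $(k-1)$-cycle. It is supported in the ball about $b_\sigma$ of radius $\varepsilon_{k-1}+\varepsilon_0\le\delta(\varepsilon_k)$. By (3), it bounds a chain satisfying (4), and we take this chain as $c(\sigma)$.

*Step 3: the contradiction.* By (b), $G(w)=H(\bar x+t_\nu w)$ maps $\Omega_\nu\cap U$ continuously into $\mathbb R^m\setminus\{0\}$. All chains $c(\sigma)$ lie in $\Omega_\nu\cap U$. For a simplex $\sigma\subseteq\partial Q$, set
$$E(\sigma)=\{y\in\mathbb R^m: sy_j>0\text{ for every facet }\{u_j=s\}\text{ containing }\sigma\}.$$
This is a convex subset of $\mathbb R^m\setminus\{0\}$ that contains $\sigma$. If $\tau$ is a face of $\sigma$, then $E(\tau)\subseteq E(\sigma)$. By (a) and (4), $G_\#c(\sigma)$ is supported in $E(\sigma)$.

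Thus, on $\partial Q$, the chain map $G_\#c$ and the inclusion preserve augmentation and have a common acyclic carrier. By the acyclic carrier theorem [14, §13], they are chain homotopic in $\mathbb R^m\setminus\{0\}$.

Let $[Q]$ be the fundamental chain of the cube. It follows that $\partial[Q]$ is homologous in $\mathbb R^m\setminus\{0\}$ to
$$G_\#c(\partial[Q])=\partial\,G_\#c([Q]),$$
which is a boundary there. This is a contradiction, because $\partial[Q]$ generates the nonzero module $\tilde H_{m-1}(\mathbb R^m\setminus\{0\})$. □

*Remark 3.* If $\Phi$ is a uniform limit of continuous maps $Q\to\Omega_\nu$, the Poincaré–Miranda theorem already contradicts Lemma 3.1. This is the classical argument. It applies when $C$ is a Boltyanskii or a QDQ approximating cone in the sense of [13]: lift the $v_e$ to the parameter cone and interpolate there. For such cones, (1) holds with $C^\circ$ for every $m$.

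## 4. Criteria for Tangency and the KKT Conditions

The following criteria apply to every sequence of scales.

**PROPOSITION 4.1.** *Let $\bar x\in\Omega$ and $q\ge0$.*

(i) *Every hypertangent is a $q$-tangent.*

(ii) *If $\Omega$ is convex, every vector of $\Omega-\bar x$ is a $q$-tangent.*

(iii) *Suppose there are a neighborhood $V$ of $\bar x$, a constant $\kappa\ge0$ and a continuous map $r:V\to\Omega$ that fixes $\Omega\cap V$ pointwise and satisfies*
$$\|r(x)-x\|\le\kappa\,d(x,\Omega)+o(\|x-\bar x\|).$$
*Then every $0$-tangent is a $q$-tangent.*

(iv) *Suppose there is $\kappa\ge1$ such that, for all $(x,\rho)\in\Omega\times(0,\infty)$ near $(\bar x,0)$, the inclusion $\Omega\cap B(x,\rho)\hookrightarrow\Omega\cap B(x,\kappa\rho)$ is zero on $\tilde H_k$ for $0\le k<q$. Then every $0$-tangent is a $q$-tangent.*

*Proof.* In (i), a fixed ball about $v$ lies in $\Omega_\nu$ for large $\nu$. In (ii), $v\in\Omega_\nu$ for large $\nu$, and both sets in (2) are convex.

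In (iii), put $r_\nu(w)=(r(\bar x+t_\nu w)-\bar x)/t_\nu$. If $v$ is a $0$-tangent, then uniformly for $w\in B(v,\delta)$,
$$\|r_\nu(w)-v\|\le(\kappa+1)\delta+o(1).$$
Hence (2) factors through the ball $B(v,\delta)$ when $(\kappa+1)\delta<\varepsilon$ and $\nu$ is large.

In (iv), choose $v_\nu\in\Omega_\nu$ with $v_\nu\to v$. For large $\nu$,
$$B(v,\delta)\subseteq B(v_\nu,2\delta)\subseteq B(v_\nu,2\kappa\delta)\subseteq B(v,(2\kappa+1)\delta).$$
It suffices to take $\delta=\varepsilon/(2\kappa+1)$. □

Without the remainder term, (iii) is a local form of the $\mathcal L$-retract condition of Ben-El-Mechaiekh and Kryszewski [1]. Condition (iv) is invariant under bi-Lipschitz homeomorphisms. It therefore holds, for example, for bi-Lipschitz images of convex sets.

**COROLLARY 4.2.** *Let $\Omega$ be closed. The pair $(\Omega,\bar x)$ is $m$-admissible in each of the following cases:*

(i) *$\Omega$ has a hypertangent at $\bar x$;*

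(ii) *$\Omega$ satisfies condition* (iii) *of Proposition 4.1, or condition* (iv) *with $q=m$;*

(iii) *$X=\mathbb R^n$ and $\Omega$ is quasi prox-regular at $\bar x$.*

*Proof.* In (i), apply Theorem 1.1 with $C=\operatorname{int}T(\bar x,\Omega)$. In (ii), take $C=T(\bar x,\Omega)$.

In (iii), if $\Omega$ agrees near $\bar x$ with a set of positive reach, the metric projection satisfies Proposition 4.1(iii). Otherwise $\Omega$ contains a convex set $\Omega'=(\bar x+T(\bar x,\Omega))\cap B(\bar x,\rho)$. The point $\bar x$ remains a local solution on $\Omega'$, and Theorem 1.1 applies with $C=\Omega'-\bar x$. □

In case (ii), one may use any convex set of $0$-tangents containing $T(\bar x,\Omega)$. Its polar can be strictly smaller than $N(\bar x,\Omega)$.

The no nonzero abnormal multiplier constraint qualification (NNAMCQ) is formulated in [18, Definition 4.2] for general $L$. In its Michel–Penot form, it is shown there to imply the KKT condition when $L=0$. This restriction can now be removed.

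**THEOREM 4.3.** [KKT Condition under (NNAMCQ)] *Assume the hypotheses of Theorem 1.1 with $\mathcal N=C^\circ$, or those of Theorem 1.2 with $\mathcal N=N(\bar x,\Omega)$. Suppose that* (1) *with $\lambda=0$, $\alpha_i\ge0$ and $\gamma_k\ge0$ forces all multipliers to vanish. Then the Fritz John condition holds with $\mathcal N$ and $\lambda=1$.*

*Proof.* The Fritz John multipliers must have $\lambda>0$. Divide them by $\lambda$. □

## 5. Multiplier Rules for the Case of a Semismooth\* Set

In this section $\bar x=0$, and $\Omega\subseteq\mathbb R^n$ is closed and semismooth\* at $0$. In the two lemmas we assume that $n\ge2$ and that $T=T(0,\Omega)$ spans the hyperplane $E=\mathbb R^{n-1}\times\{0\}$. Let $D$ be the relative interior of $T$. Then
$$w\in D,\quad \xi\in T^\circ,\quad \langle\xi,w\rangle\ge0\quad\Longrightarrow\quad\xi\perp E.\tag{5}$$

There are two cases, according to whether the contingent cone of $\Omega$ at $0$ lies in $E$. This cone consists of all limits of sequences $x_\nu/t_\nu$ with $x_\nu\in\Omega$ and $t_\nu\downarrow0$. If it leaves $E$, we show that blow-ups of $\Omega$ contain fixed balls. If it lies in $E$, we show that they contain continuous graphs.

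**LEMMA 5.1.** *Suppose that $t_\nu\downarrow0$, $a_\nu\in\Omega_\nu$ and $a_\nu\to a\notin E$. Then, for these scales and every $q$, each vector of the convex set*
$$C=\{w+\mu a:w\in D,\ 0<\mu<1\}$$
*is a $q$-tangent. Moreover, $C^\circ\subseteq T^\circ$.*

*Proof.* The last assertion follows from $T\subseteq\operatorname{cl}C$. Fix $v=w+\mu a\in C$, and let $S$ be the segment from $v$ to $w+a$.

We claim that there are $\rho,c>0$ such that, for large $\nu$, every unit Fréchet normal $\xi$ to $\Omega_\nu$ at a point of $S+2\rho B$ satisfies
$$\langle\xi,a\rangle\ge c.\tag{6}$$
Otherwise, compactness and Definition 2.3 give a unit vector $\xi\in T^\circ$ and $\mu'\in[\mu,1]$ with
$$\langle\xi,a\rangle\le0,\qquad\langle\xi,w+\mu'a\rangle=0.$$
Then $\langle\xi,w\rangle\ge0$, so $\xi\perp E$ by (5). Hence also $\xi\perp a$, and $\xi=0$. This contradiction proves the claim.

Decrease $\rho$ so that $2\rho<(1-\mu)c$. We show that $B(v,\rho)\subseteq\Omega_\nu$ for large $\nu$, which proves the lemma.

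Since $w\in T$ and $t_\nu a_\nu\to0$ in $\Omega$, we have $d(w+a,\Omega_\nu)\to0$. For large $\nu$, choose $y_0\in\Omega_\nu\cap B(w+a,\rho)$. Let $y_1\in B(v,\rho)$, and put
$$y_\tau=y_0+\tau(y_1-y_0),\qquad\varphi(\tau)=d(y_\tau,\Omega_\nu)\qquad(0\le\tau\le1).$$
All the points $y_\tau$ lie in $S+\rho B$.

Suppose that $\varphi(1)>0$. Fix $0<\ell<\min\{\rho,\varphi(1)\}$, and let $\tau$ be the largest parameter with $\varphi(\tau)\le\ell$. Then $\tau<1$ and $\varphi(\tau)=\ell$. Let $p$ be a nearest point of $\Omega_\nu$ to $y_\tau$. The vector $\xi=(y_\tau-p)/\ell$ is a unit proximal normal at $p\in S+2\rho B$. By (6),
$$\langle\xi,y_1-y_0\rangle\le-(1-\mu)c+2\rho<0.$$
Thus $\varphi(\tau')\le|y_{\tau'}-p|<\ell$ for $\tau'$ slightly larger than $\tau$, contrary to the choice of $\tau$. Hence $y_1\in\Omega_\nu$. □

**LEMMA 5.2.** *Suppose that the contingent cone of $\Omega$ at $0$ lies in $E$. Then there is a set $\Omega'$ with $0\in\Omega'\subseteq\Omega$ such that every vector of $D$ is a $q$-tangent to $\Omega'$, for every $q$ and every sequence of scales.*

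*Proof.* Write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. By hypothesis, $|z|=o(|y|)$ as $(y,z)\to0$ in $\Omega$. Choose $r>0$ so that $|z|\le|y|$ on the compact set
$$\Omega^0=\Omega\cap\{|y|\le r,\ |z|\le r\}.$$
Let $\Omega'$ consist of the highest point of each nonempty vertical fiber of $\Omega^0$. Then $0\in\Omega'$.

Fix $w=(w',0)\in D$ and $t_\nu\downarrow0$. By Definition 2.3 and (5), every cluster point of unit Fréchet normals to $\Omega_\nu$, taken at points tending to $w$, is orthogonal to $E$. Hence there is $\rho>0$ such that, for large $\nu$, all Fréchet normals $(\xi',\xi_n)$ to $\Omega_\nu$ at points of $B(w,2\rho)$ satisfy
$$|\xi'|\le|\xi_n|.\tag{7}$$

Let $V=B(w',\rho)\subset\mathbb R^{n-1}$, and let $A_\nu$ be the part of $\Omega^0/t_\nu$ lying over $V$. The heights $|z|$ of the points of $A_\nu$ tend to zero uniformly. For large $\nu$ we therefore have
$$A_\nu=\Omega_\nu\cap\big(V\times(-\rho,\rho)\big)\subseteq B(w,2\rho).$$
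This set is nonempty for large $\nu$, since $w\in T$.

Fix such a $\nu$ and a point $(y_0,z_0)\in A_\nu$. For $y$ near $y_0$, let $(y^*,z^*)$ minimize the coercive function
$$(y',z')\mapsto|y'-y|+(z'-z_0)^2$$
over $\Omega_\nu$. The minimum is at most $|y-y_0|$. Thus $(y^*,z^*)\to(y_0,z_0)$ as $y\to y_0$, and in particular $(y^*,z^*)\in A_\nu$. If $y^*\ne y$, then
$$-\Big(\frac{y^*-y}{|y^*-y|},\ 2(z^*-z_0)\Big)$$
is a Fréchet normal, and it violates (7) when $y$ is close to $y_0$. So, for every $y$ near $y_0$, there is a point
$$(y,z^*)\in A_\nu\quad\text{with}\quad|z^*-z_0|\le|y-y_0|^{1/2}.\tag{8}$$

By (8), the projection of $A_\nu$ is open in $V$. It is also closed in $V$, by compactness of $\Omega^0$, so it equals $V$. The function $\zeta_\nu(y)=\max\{z:(y,z)\in A_\nu\}$ is upper semicontinuous by compactness and lower semicontinuous by (8).

Thus the part of $\Omega'/t_\nu$ over $V$ is the graph of a continuous function $\zeta_\nu$, and $\zeta_\nu\to0$ uniformly. In particular $d(w,\Omega'/t_\nu)\to0$. If $\delta<\min\{\rho,\varepsilon/2\}$ and $\nu$ is large, the inclusion (2) for $\Omega'$ factors through the graph of $\zeta_\nu$ over $B(w',\delta)$. This graph is contractible. □

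*Proof of Theorem 1.2.* The largest subspace contained in $N(0,\Omega)$ is $T^\perp$. Hence the span of $T$ has codimension at most one.

If $T$ spans $\mathbb R^n$, it has an interior point. This point is a hypertangent, and Corollary 4.2 applies. If $n=1$ and $T=\{0\}$, then $N(0,\Omega)=\mathbb R$ and (1) is trivial.

In the remaining case, after a rotation, one of the two lemmas applies. Under Lemma 5.1, use Theorem 1.1 with the set $C$ given there. Under Lemma 5.2, the origin is still a local solution when $\Omega$ is replaced by $\Omega'$. Use Theorem 1.1 with $\Omega'$ and $C=D$, recalling that it does not require a closed set. In both cases $C^\circ\subseteq N(0,\Omega)$. □

## 6. Counterexamples and Proof of Theorem 1.3

We begin with the elementary case $m\le1$, which is needed to complete the classification.

**PROPOSITION 6.1.** *If $\Omega$ is a closed subset of a Banach space and $\bar x\in\Omega$, then $(\Omega,\bar x)$ is $m$-admissible for $m\le1$.*

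*Proof.* For $m=0$, apply Theorem 1.1 with $C=T(\bar x,\Omega)$.

Let $m=1$ and $\bar x=0$, and suppose the rule fails. Apply Lemma 3.1 with $C=T(0,\Omega)$, and put $v_\pm=\Phi(\pm1)$. Fix $\theta\in(0,1)$ with $\theta\|v_+-v_-\|<\varepsilon/2$. For small $t\in(0,\varepsilon)$, let $\ell(r)=\theta tv_++(r-\theta t)v_-$ and
$$S=\{(r,x):\theta t\le r\le t,\ x\in\Omega,\ \|x-\ell(r)\|\le\varepsilon r/2,\ H(x)\ge0\}.$$

Since $\ell(r)/r\in\Phi(Q)$, Lemma 3.1 shows that $S$ is closed and that $H(x)>0$ on $S$. Property (a) at $v_-$ shows that $r<t$ on $S$. Since $v_+$ is tangent, property (a) at $v_+$ shows that $S$ has a point with $r=\theta t$ when $t$ is small.

Put $\kappa=(2+\|v_-\|+\varepsilon)^{-1}$. Ekeland's principle gives $(r,x)\in S$ with
$$r'-r\le\kappa\,(|r'-r|+\|x'-x\|)\qquad\forall(r',x')\in S.$$
The set $S$ shrinks to the origin as $t\downarrow0$, and $v_-\in T(0,\Omega)$. So, if $t$ was chosen small enough, for every small $\rho>0$ there is $x'\in\Omega$ with $\|x'-x-\rho v_-\|\le\varepsilon\rho/2$. By continuity of $H$, the point $(r+\rho,x')$ belongs to $S$ for small $\rho$. This gives $\rho\le\kappa\rho(1+\|v_-\|+\varepsilon/2)<\rho$, a contradiction. □

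In the first example all data are semialgebraic, and the equality constraints are both Lipschitz and differentiable at the solution. It therefore also shows that Ioffe's rule does not extend to all semialgebraic sets. The map $\Gamma$ below is modeled on the classical continuous set-valued maps of a disc without fixed points (cf. [15]).

**Example 6.2.** *For each $d\ge2$ there are a closed semialgebraic set $\Omega\subset\mathbb R^{2d+1}$ and a locally Lipschitz semialgebraic map $h:\mathbb R^{2d+1}\to\mathbb R^d$, Fréchet differentiable at $0$, with the following properties.*

(a) *$N(0,\Omega)$ is a $d$-dimensional subspace.*

(b) *The origin is the only zero of $h$ in $\Omega$, and the Fritz John condition with $N(0,\Omega)$ fails for a linear objective.*

(c) *$\Omega$ is acyclic in every degree other than $d-1$ in every direction of $T(0,\Omega)$, for all scales and coefficients.*

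*Construction.* For $r\ge0$, let
$$\kappa(r)=\min\{\max\{r-1,0\},\sqrt2\},\qquad b(r)=\pi-2\arcsin(\kappa(r)/2).$$
The function $b$ is nonincreasing and $\sqrt2$-Lipschitz. It equals $\pi$ on $[0,1]$ and $\pi/2$ on $[3,\infty)$. For $z\in\mathbb R^d$, set $\Gamma(0)=S^{d-1}$ and
$$\Gamma(z)=\{w\in S^{d-1}:|w+z/|z||\ge\kappa(|z|)\}\qquad(z\ne0).$$
This is the spherical cap with center $z/|z|$ and angular radius $b(|z|)$.

Since $d\ge2$, the Hausdorff distance $d_H$ between two caps is at most the angle between their centers plus the difference of their radii. As $\Gamma$ is constant on the unit ball, it is Lipschitz for $d_H$, say with constant $c$. Define
$$Y(s,x)=s^4\Gamma(x/s^2)\quad(s\ne0),\qquad Y(0,x)=\{0\},$$
$$\Omega=\{(s,x,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^d:y\in Y(s,x)\}.$$
This set is semialgebraic.

*Proof of* (a). We have $d_H(Y(s,x),Y(s,x'))\le cs^2|x-x'|$. To vary $s$, put $a=s^2$ and $a'=s'^2$, with $0<a'\le a$. Then
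$$d_H(Y(s,x),Y(s',x))\le a^2-a'^2+a'^2\,\big|b(|x|/a)-b(|x|/a')\big|.$$
The last term vanishes if $|x|\ge3a$, and is otherwise at most $3\sqrt2\,a'(a-a')$. The whole expression is thus at most $7a(a-a')$. This bound also holds when $a'=0$.

Consequently $Y$ is Lipschitz on $\{|s|\le\rho\}$, with a constant that tends to zero with $\rho$. So $\Omega$ is closed and $\mathbb R\times\mathbb R^d\times\{0\}\subseteq T(0,\Omega)$. Equality holds because $|y|=s^4$ on $\Omega$. Hence
$$N(0,\Omega)=\{0\}\times\{0\}\times\mathbb R^d.$$

*Proof of* (b). Let $P_r$ be the projection onto the closed ball of radius $r$ about $0$ in $\mathbb R^d$. Put
$$f(s,x,y)=s,\qquad h(s,x,y)=x-P_{3s^2}(x)+y.$$
The map $h$ is semialgebraic and locally Lipschitz, and $|h(s,x,y)-x-y|\le3s^2$. So its derivative at the origin is $(s,x,y)\mapsto x+y$.

Let $(s,x,y)\in\Omega$. There are three cases.

- If $s=0$, then $y=0$ and $h=x$.
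- If $s\ne0$ and $|x|\le3s^2$, then $h=y\ne0$.
- If $s\ne0$ and $|x|>3s^2$, then $\langle y,x\rangle\ge0$, so $\langle h,x\rangle>0$.

Thus the origin is the only feasible point. Inclusion (1) reads $(\lambda,\beta,\beta)\in\{0\}\times\{0\}\times\mathbb R^d$, which forces $\lambda=0$ and $\beta=0$.

*Proof of* (c). Let $v=(s_0,x_0,0)$. Let $A_\nu$ be the part of $\Omega_\nu$ lying over $W=(s_0-\delta,s_0+\delta)\times B(x_0,\delta)$. Its fiber over $(s,x)$ is $t_\nu^3s^4\Gamma(x/(t_\nu s^2))$, or $\{0\}$ if $s=0$. For large $\nu$,
$$\Omega_\nu\cap B(v,\delta)\subseteq A_\nu\subseteq\Omega_\nu\cap B(v,3\delta).$$
It suffices to show that, for small $\delta$ and large $\nu$, the set $A_\nu$ is contractible or homotopy equivalent to $S^{d-1}$.

If $x_0\ne0$, take $\delta<|x_0|/2$. For large $\nu$ all fibers are hemispheres, which shrink to a point at $s=0$. Contracting them along meridians to their poles $t_\nu^3s^4x/|x|$ deforms $A_\nu$ onto a continuous graph over $W$. So $A_\nu$ is contractible.

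If $x_0=0$, use the inclusion $\Gamma(z)\subseteq\Gamma(\mu z)$ for $0\le\mu\le1$. Scaling $x$ to zero deforms $A_\nu$ onto
$$\{(s,0,y):|s-s_0|<\delta,\ |y|=t_\nu^3s^4\}.$$
This set is contractible when $s_0=0$. It is homeomorphic to the product of an interval and $S^{d-1}$ when $\delta<|s_0|$. □

*Remark 4.* By (c) and Theorem 1.1, this pair $(\Omega,0)$ is $m$-admissible for every $m<d$. By (b) and Remark 3, its Clarke tangent cone is neither a Boltyanskii nor a QDQ approximating cone. Thus Theorem 1.1 applies to sets that the approach of [13] cannot reach. For $d=2$, the example shows that a plane cannot be allowed in Theorem 1.2.

The second example is a form of the phenomenon discovered by Bressan [3]. We give an independent construction, because we need one of the two sets to be the zero set of a differentiable map. It uses the corrugations of convex integration [7], in the explicit form found in [2].

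**Example 6.3.** *There is a closed set $\Omega\subset\mathbb R^4$ such that $N(0,\Omega)$ is contained in a line and $(\Omega,0)$ is not $2$-admissible. The objective can be taken linear and the equality constraints Fréchet differentiable throughout a neighborhood of $0$.*

*Step 1: a corrugated surface.* We construct a smooth map $\omega:(0,1)\times(-1,1)\to\mathbb C$ with
$$|\omega(s,z)|\le s^2,\qquad|\partial_s\omega(s,z)|\le1,\qquad|\partial_z\omega(s,z)|=1/s.\tag{9}$$

Let $j_0$ be a positive zero of the Bessel function of order zero, so that $u(\tau)=e^{ij_0\cos\tau}$ has mean zero. Let $\chi$ be a smooth real function with compact support in $(1/2,4)$ and equal to $1$ on $[1,2]$. For a constant $A\ge1$, put $M_0=1$ and $M_k=A\,16^kM_{k-1}$. Define
$$\theta(s,z)=j_0\sum_{k\ge0}\chi(2^ks)\cos(M_kz),\qquad\Theta(s,z)=\int_0^ze^{i\theta(s,\zeta)}\,d\zeta.$$
The sum is locally finite for $s>0$. Below, $c$ denotes constants independent of $k$, $s$ and $A$.

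Let $2^{-k}\le s\le2^{1-k}$ with $k\ge1$. Only the indices $k-1,k,k+1$ contribute to $\theta$ and $\partial_s\theta$. Also $\chi(2^ks)=1$ and $\chi'(2^ks)=0$. Hence each of $e^{i\theta}$ and $\partial_se^{i\theta}$ is a sum of at most two products
$$u_-(M_{k-1}z)\,u(M_kz)\,u_+(M_{k+1}z),$$
where $u_\pm$ are smooth and $2\pi$-periodic, and $\|u_-\|_{C^1}\|u_+\|_\infty\le c2^k$.

If $w$ is continuous and $2\pi$-periodic with mean zero, integration by parts gives
$$\Big|\int_0^za(\zeta)w(M\zeta)\,d\zeta\Big|\le\frac{c\,\|a\|_{C^1}\|w\|_\infty}{M}\qquad(|z|\le1).$$
Apply this first to replace $u_+$ by its mean, and then with $w=u$. We obtain
$$|\Theta|+|\partial_s\Theta|\le c2^k\Big(\frac{M_k}{M_{k+1}}+\frac{M_{k-1}}{M_k}\Big)\le\frac{c\,8^{-k}}A\le\frac{c\,s^3}A.$$
Take $A\ge c$. Then $\omega=\Theta/s$ satisfies (9).

*Step 2: the set.* Write points of $\mathbb R^4$ as $(s,x,z)\in\mathbb R\times\mathbb C\times\mathbb R$, and let $e=(0,0,1)$. The surface $Z=\{x=\omega(s,z)\}$ is closed in $V=(0,1)\times\mathbb C\times(-1,1)$. By (9), the $z$-component of a unit tangent vector to $Z$ has absolute value at most $2s$.

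Let $\Pi$ be the normal projection of a tubular neighborhood onto $Z$, and put $b(p)=\langle e,p-\Pi(p)\rangle$. On $Z$ we have $b=0$, and $\nabla b$ is the normal component of $e$. Thus $|\nabla b-e|\le2s$ on $Z$. Choose an open set $O$ with
$$Z\subset O\subset V\cap\{|x|<2s^2\}$$
on which $b$ is smooth and $|\nabla b-e|<3s$.

Choose also a smooth function $\varrho\ge0$ on $V$ that is positive on $Z$, has support (relative to $V$) in $O$, and satisfies $|\nabla\varrho|\le s$. A locally finite sum of sufficiently small bump functions will do. Set
$$W=\{p\in O:|b(p)|<\varrho(p)\},\qquad\Omega=\mathbb R^4\setminus W.$$
Then $\Omega$ is closed, contains $0$ and misses $Z$.

Consider a point $p=(s,x,z)\in\Omega$ with $|p|<1/5$.

- If $s\le0$, there is no nonzero proximal normal at $p$. Indeed, $W\subseteq\{s>0,\ |x|<2s^2\}$, and this set contains no ball whose closure meets $\{s\le0\}$.
- If $s>0$ and $p\notin O$, then $\varrho$ vanishes near $p$. So $p$ is interior to $\Omega$.
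- If $p\in O$, then $p$ lies in one of the sets $\{b\ge\varrho\}$ and $\{-b\ge\varrho\}$. Near $p$ this set is a smooth domain contained in $\Omega$. Hence every proximal normal to $\Omega$ at $p$ is a multiple of one of the vectors $\nabla(b\pm\varrho)(p)$, which lie within $4s$ of $e$.

It follows that $N(0,\Omega)\subseteq\mathbb Re$.

*Step 3: the problem.* Near the origin, let $f=-s$, and let $h=x-\omega(s,z)$ for $s>0$ and $h=x$ for $s\le0$. By (9), $h$ is Fréchet differentiable near $0$, and its derivative at $0$ is $(s,x,z)\mapsto x$.

Since $\Omega\cap Z=\emptyset$, feasible points near $0$ have $s\le0$. So $0$ is a local solution. Inclusion (1) would give $(-\lambda,\beta,0)\in\mathbb Re$, hence $\lambda=0$ and $\beta=0$. □

*Proof of Theorem 1.3.* We first prove sufficiency in (i) and (ii). The case $m\le1$ is Proposition 6.1.

Suppose that the Fritz John condition fails with $N(\bar x,\Omega)$, and let $E=\operatorname{span}T(\bar x,\Omega)$. Choose $\xi_0\in\partial^\diamond f(\bar x)$ and $\xi_j\in\partial^\diamond H_j(\bar x)$ for $1\le j\le m$. Their restrictions to $E$ are linearly independent. Otherwise a nontrivial combination would lie in $E^\perp\subseteq N(\bar x,\Omega)$, and after a change of sign if necessary it would give (1) with $\lambda\ge0$. Therefore
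$$\dim E\ge m+1.$$
If $n\le m+1$, then $E=\mathbb R^n$. A hypertangent exists, which contradicts Corollary 4.2. If $n\le m+2$ and $\Omega$ is semialgebraic, then $E$ has codimension at most one. This contradicts Proposition 2.4 and Theorem 1.2.

For necessity, start from a counterexample with $d\le m$ equality constraints. Replace $\Omega$ by $\Omega\times\mathbb R^r$, where $r\ge m-d$, and require the first $m-d$ new variables to vanish. The origin remains a local solution, and the Clarke normal cone becomes $N(0,\Omega)\times\{0\}$. In (1) the new multipliers must vanish, so the rule still fails.

Applied to Example 6.3, this construction covers all $m\ge2$ and $n\ge m+2$. Applied to Example 6.2 with $d=2$, it gives semialgebraic examples for all $m\ge2$ and $n\ge m+3$. This proves (i) and (ii).

For (iii), apply the same construction to Example 6.2 with $d=k+1$. The inclusions (2) now factor through products of the sets $A_\nu$ with Euclidean balls. Their reduced homology vanishes in every degree other than $k$. □

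*Remark 5.* For a general convex set $C$, Theorem 1.1 is also sharp when $m=1$. Take $\Omega=\{x\in\mathbb R^2:|x_2|\ge x_1^2\}$, $f=x_1$ and $h=x_2$. The origin is the only feasible point, and every vector of $C=\mathbb R^2$ is a $0$-tangent. The Fritz John condition fails with $C^\circ=\{0\}$.
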